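# Level Sets Suffice to Compare NPDO with Universal Contextual Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a randomized mechanism have execution laws $P_x$ on a finite or countable space of view–output pairs. A recent paper [UCC26] proves that $(\varepsilon,\delta)$-neighbor-preserving differential obliviousness (NPDO) implies

$$(P_xK)(A)\le e^{\varepsilon+\eta}(P_{x'}K)(A)+\delta+\gamma-\delta\gamma$$

for neighboring inputs $x,x'$, all $(\eta,\gamma)$-admissible contexts $K$, and all events $A$. It also gives a three-point mechanism for which the converse fails at $\varepsilon=\delta=0$. We give a shorter, self-contained proof of that theorem with the same constants. The composition bound follows by applying NPDO to the level sets of $K(\cdot,A)$ and integrating once. No matching, max-flow/min-cut theorem, finite approximation, or compactness argument is needed. The bound for the three-point mechanism follows from one chain of inequalities valid for all $\eta\ge0$.

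## Contents

1. Introduction
2. Preliminaries
3. Overview
4. Proof of the Main Theorem

## 1 Introduction

An algorithm is *differentially oblivious* if its access pattern, or view, is differentially private [DMNS06, CCMS22]. This property places no constraint on the hidden output, so it can be lost when that output feeds a second algorithm. Zhou, Shi, Chan, and Maimon [ZSCM23] restored composition by introducing NPDO, which constrains the view and the output jointly.

The paper [UCC26] asks whether composition requires NPDO, and shows that it does not. Call two executions related if their views are equal and their outputs are neighbors. NPDO bounds the probability of a set of executions on one input in terms of the probability of the related executions on a neighboring input. A context is admissible if it is differentially private with respect to related executions. A mechanism is universally contextually composable if privacy parameters add whenever it is followed by an admissible context. Section 2 gives the formal definitions. We reprove the following theorem in full.

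**Theorem 1.1** (Sufficiency and strict separation [UCC26, Theorem 1.1])**.**

*(i) Let $\varepsilon\ge0$ and $\delta\in[0,1]$, and let $M$ be an $(\varepsilon,\delta)$-NPDO mechanism with a finite or countable execution space. For all $\eta\ge0$, $\gamma\in[0,1]$, $(\eta,\gamma)$-admissible contexts $K$, measurable events $A$, and ordered pairs $x\sim_{\mathcal X}x'$,*

$$(P_xK)(A)\le e^{\varepsilon+\eta}(P_{x'}K)(A)+\delta+\gamma-\delta\gamma. \tag{1}$$

*In particular, $M$ is $(\varepsilon,\delta)$-universally contextually composable.*

*(ii) Take inputs $\mathcal X=\{x_0,x_1\}$ with all pairs neighboring, a single view $v$, and outputs $\mathcal Y=\{0,1,2\}$ with $i\sim_{\mathcal Y}j\iff|i-j|\le1$. Let $M_\star$ have the execution laws*

$$\begin{array}{c|ccc} & (v,0)&(v,1)&(v,2)\\ \hline P_{x_0}&1/3&0&2/3\\ P_{x_1}&2/3&0&1/3\end{array} \tag{2}$$

*The algorithm ThreePoint implements $M_\star$ in $O(1)$ time, given one exact uniform sample from three outcomes at unit cost. For all $\eta\ge0$, $\gamma\in[0,1]$, $(\eta,\gamma)$-admissible $K$, measurable $A$, and $i\in\{0,1\}$,*

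$$(P_{x_i}K)(A)\le e^{\eta}(P_{x_{1-i}}K)(A)+c_{\eta,\gamma},\qquad c_{\eta,\gamma}:=\frac{\max\{0,2+e^\eta-e^{2\eta}\}}{3}\,\gamma\le\frac{2\gamma}{3}. \tag{3}$$

*The mechanism $M_\star$ is $(0,0)$-universally contextually composable, yet it is not $(0,0)$-NPDO.*

**Relation to prior work.** The proof of part (i) in [UCC26] first constructs a fractional matching between $P_x$ and $P_{x'}$, in the spirit of [ZSCM23] and the approximate Strassen theorem of [BEH+19]. It solves flow problems on finite truncations, extracts a convergent subsequence, and shows that no mass escapes in the limit. It then transports the context through the matching. The proof below uses none of these steps.

The closest argument without matchings is Sato's composition theorem for witness-free liftings [Sat16, Proposition 2.2], which gives (1) with the weaker error $\delta+\gamma$. Sato first recasts the setwise condition as an inequality for all related pairs of $[0,1]$-valued functions. He omits the proof of that step, referring to the method of Katsumata and Sato [KS15]. He then applies the inequality to two truncated test functions, one of them shifted by $\gamma$. Truncating at $1-\gamma$ and rescaling would sharpen his error to that of (1). Our proof can be read as a direct form of this argument. It keeps the shift by $\gamma$, but needs neither the functional characterization nor the auxiliary test functions.

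Integrating over level sets is itself standard. Lécuyer et al. [LAG+19, Lemma 1] use it for ordinary differential privacy, obtaining additive error $b\delta$ for the mean of a $[0,b]$-valued output. For general relations with no privacy loss, the passage from sets to functions appears in Leskelä [Les10, Section 2.3]. The error $1-(1-\delta)(1-\gamma)$ is familiar from ordinary composition [KOV15].

In part (ii), the mechanism, the two-edge comparison of its endpoints, and the set violating NPDO all come from [UCC26]. That paper proves (3) by splitting into cases at $e^\eta=2$ and factoring a cubic. We replace this calculation with a single estimate. In both parts, our contribution is only the shorter proof.

**Proof ideas.** Admissibility says that the neighborhood of a level set of $K(\cdot,A)$ lies inside another level set. NPDO therefore compares the tails of this function under the two laws, and integrating the tails compares its means. For the three-point mechanism, we apply the two-edge comparison only to the mass that a pointwise comparison of the two laws leaves over.

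**Organization.** Section 2 contains the definitions and the tail formula. Section 3 explains where the two error terms come from. Section 4 gives the complete proof.

## 2 Preliminaries

**Execution laws and relational neighborhoods.** We follow the notation of [UCC26]. The input set $\mathcal X$ and output set $\mathcal Y$ carry symmetric neighbor relations $\sim_{\mathcal X}$ and $\sim_{\mathcal Y}$. On input $x$, a mechanism $M$ produces a view in $\mathcal V$ and an output in $\mathcal Y$. Their joint law is a probability measure $P_x$ on the finite or countable discrete space $\Omega=\mathcal V\times\mathcal Y$. Put

$$(v,y)\,R\,(v',y')\iff v=v'\text{ and }y\sim_{\mathcal Y}y',\qquad R(S):=\{b\in\Omega: aRb\text{ for some }a\in S\}.$$

**Contexts.** A context is a Markov kernel $K$ from $\Omega$ to any measurable space. For a law $P$ on $\Omega$ and a measurable event $A$, write

$$(PK)(A):=\sum_{a\in\Omega}P(a)K(a,A).$$

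**Definition 2.1** (NPDO [ZSCM23] and universal contextual composability [UCC26])**.** *Let $\varepsilon,\eta\ge0$ and $\delta,\gamma\in[0,1]$. A mechanism is $(\varepsilon,\delta)$-NPDO if*

$$P_x(S)\le e^\varepsilon P_{x'}(R(S))+\delta\qquad\text{for all }x\sim_{\mathcal X}x'\text{ and }S\subseteq\Omega. \tag{4}$$

*A context is $(\eta,\gamma)$-admissible if*

$$K(a,A)\le e^\eta K(b,A)+\gamma\qquad\text{for all }aRb\text{ and measurable }A. \tag{5}$$

*A mechanism is $(\varepsilon,\delta)$-universally contextually composable if, for every choice of $(\eta,\gamma)$, each $(\eta,\gamma)$-admissible context satisfies*

$$(P_xK)(A)\le e^{\varepsilon+\eta}(P_{x'}K)(A)+\delta+\gamma\qquad\text{for all }x\sim_{\mathcal X}x'\text{ and measurable }A. \tag{6}$$

**Level sets.** For $f:\Omega\to[0,\infty)$, abbreviate $\{a\in\Omega:f(a)>s\}$ to $\{f>s\}$, and its probability to $P(f>s)$.

**Fact 2.2** (Tail formula)**.** *For every law $P$ on $\Omega$ and every $f:\Omega\to[0,\infty)$,*

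$$\sum_aP(a)f(a)=\int_0^\infty P(f>s)\,ds.$$

To see this, write $f(a)=\int_0^\infty\mathbf 1[f(a)>s]\,ds$ and exchange the sum and the integral, which is allowed because all terms are nonnegative.

## 3 Overview

**Integrating the tails.** The probability $(P_xK)(A)$ is the integral of the tail of $K(\cdot,A)$ over thresholds in $[0,1]$. For thresholds below $\gamma$ we bound the tail by $1$, at total cost $\gamma$. For each remaining threshold we use NPDO, at cost $\delta$. These thresholds fill an interval of length $1-\gamma$, so the total error is $\gamma+(1-\gamma)\delta$.

**The separating mechanism.** Measure mass in thirds, and put $t=e^\eta$. One law in (2) gives the endpoints weights $(1,2)$, and $t$ times the other law gives them $(2t,t)$. The first law thus has an excess of $\lambda=\max\{0,2-t\}$ at its heavy endpoint, while at least $t$ is left to spare at its light endpoint. Moving the excess across two edges multiplies it by $t^2$ and adds error $\lambda(t+1)\gamma$. The moved weight fits because $\lambda t^2\le t$, and the error is exactly $3c_{\eta,\gamma}$.

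## 4 Proof of the Main Theorem

### 4.1 Sufficiency via level sets

**Lemma 4.1** (Composition by tail integration)**.** *Let $M$ be $(\varepsilon,\delta)$-NPDO and let $K$ be $(\eta,\gamma)$-admissible. Then (1) holds for all $x\sim_{\mathcal X}x'$ and all measurable $A$.*

*Proof.* Put $k(a):=K(a,A)\in[0,1]$, and let $s\ge0$. If $k(a)>s+\gamma$ and $aRb$, then (5) gives $e^\eta k(b)>s$. Thus $R(\{k>s+\gamma\})\subseteq\{e^\eta k>s\}$, and (4) gives

$$P_x(k>s+\gamma)\le e^\varepsilon P_{x'}(e^\eta k>s)+\delta.$$

Using Fact 2.2 in the first and last steps,

$$\begin{aligned}
(P_xK)(A)=\int_0^1P_x(k>s)\,ds
&\le\gamma+\int_0^{1-\gamma}P_x(k>s+\gamma)\,ds\\
&\le\gamma+(1-\gamma)\delta+e^\varepsilon\int_0^\infty P_{x'}(e^\eta k>s)\,ds\\
&=\delta+\gamma-\delta\gamma+e^{\varepsilon+\eta}(P_{x'}K)(A).\qquad\square
\end{aligned}$$

### 4.2 The finite separating mechanism

Use the spaces and relations of Theorem 1.1(ii). The algorithm of [UCC26] can be written as follows.

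> **ThreePoint**, on input $x_i$:
>
> 1. Draw $U$ uniformly from $\{1,2,3\}$.
> 2. Set $y\leftarrow2i$ if $U=3$, and $y\leftarrow2-2i$ otherwise.
> 3. Output $y$ through a constant-length sequence of memory accesses that depends on neither $i$ nor $U$. This sequence is the view $v$.

The algorithm uses one sample and $O(1)$ further operations. It outputs $2i$ with probability $1/3$ and $2-2i$ with probability $2/3$, so its execution laws are those in (2).

**Lemma 4.2** (Three-point separation)**.** *The mechanism $M_\star$ satisfies (3) for every $(\eta,\gamma)$-admissible $K$, every measurable $A$, and both $i\in\{0,1\}$. It is $(0,0)$-universally contextually composable and is not $(0,0)$-NPDO.*

*Proof.* Put $t:=e^\eta\ge1$ and $\lambda:=\max\{0,2-t\}\in[0,1]$. Then

$$2\le t+\lambda\qquad\text{and}\qquad\lambda t\le1,$$

the latter because $t(2-t)=1-(t-1)^2$. Since $2+t-t^2=(2-t)(t+1)$, we also have $3c_{\eta,\gamma}=(\lambda t+\lambda)\gamma\le2\gamma$.

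Let $\ell,m,h\ge0$ be the values of $K((v,y),A)$ at $y=2i$, $y=1$, and $y=2-2i$, respectively. Applying (5) along the two edges of the path gives $h\le tm+\gamma\le t^2\ell+(t+1)\gamma$. Hence

$$\begin{aligned}
3(P_{x_i}K)(A)=\ell+2h
&\le t\ell+th+\lambda h\\
&\le t\ell+th+\lambda t^2\ell+\lambda(t+1)\gamma\\
&\le t(2\ell+h)+3c_{\eta,\gamma}\\
&=3t\,(P_{x_{1-i}}K)(A)+3c_{\eta,\gamma}.
\end{aligned}$$

This proves (3). As $c_{\eta,\gamma}\le\gamma$, it gives (6) with $\varepsilon=\delta=0$ for distinct inputs. For equal inputs, (6) holds because $t\ge1$.

Finally, take $S=\{(v,2)\}$, so that $R(S)=\{(v,1),(v,2)\}$. Then $P_{x_0}(S)=2/3$ while $P_{x_1}(R(S))=1/3$, and (4) fails at $\varepsilon=\delta=0$. $\square$

Since (1) implies (6), Lemma 4.1 proves part (i) of Theorem 1.1. Lemma 4.2 and the implementation preceding it prove part (ii).
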